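# An Exact Global Stability Test for Scalar Quadratic Parabolic PDEs of Second Order with Nondegenerate Convection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagt, Seiler and Peet showed that a scalar quadratic Partial Differential Equation (PDE) is globally exponentially stable in $L_2$ if a coercive quadratic functional is strictly dissipated by its linear terms and conserved by its nonlinear terms. This condition is only sufficient. We replace it by a necessary and sufficient condition for 2nd-order parabolic PDEs on an interval, with smooth coefficients, separated boundary conditions, and nonlinearity $\beta uu_s+\gamma u^2+\kappa u_s^2$. We assume that the zeros of $\beta$, if any, are simple and interior. Such a PDE is stable if and only if $\kappa\equiv0$, the boundary conditions are Dirichlet, $\frac14<\gamma/\beta'<\frac12$ at every zero of $\beta$, the linearization is exponentially stable, and there is no nonzero equilibrium. The earlier test, in contrast, forces $\gamma/\beta'=\frac13$. For polynomial coefficients, the last two conditions can be replaced by feasibility of a hierarchy of Semidefinite Programs (SDPs). For PDEs of any order with nonlinearity $\beta uu_s+\gamma u^2$, we show that the bounds $\frac14$ and $\frac12$ remain necessary at simple interior zeros. We determine the exact range of the earlier test in three examples.

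## I. Introduction

This paper asks when every solution of a scalar quadratic PDE satisfies $\|u(t)\|_{L_2}\le Me^{-\delta t}\|u(0)\|_{L_2}$. The usual way to prove such a bound is to find an energy that the nonlinearity conserves. To see the limits of this approach, consider the following Burgers-type equation with Dirichlet Boundary Conditions (BCs):
$$u_t=u_{ss}+(s-\tfrac12)uu_s+ru^2,\qquad u(t,0)=u(t,1)=0. \tag{1}$$
Along solutions, $\frac{d}{dt}\|u\|_{L_2}^2=-2\|u_s\|_{L_2}^2+2(r-\frac13)\int_0^1u^3ds$. This proves stability for $r=\frac13$. For any other $r$, the cubic term is indefinite and dominates for large states. Nevertheless, we will see that (1) is globally exponentially stable precisely when $\frac14<r<\frac12$.

The closest prior work is that of Jagt, Seiler and Peet [1]. Using a Partial Integral Equation (PIE) representation, they search for a Lyapunov Functional (LF) $\langle u,\mathcal Pu\rangle$, where $\mathcal P$ is a Partial Integral (PI) operator. Their main result [1, Thm. 13] is a sufficient condition for PDEs of any order, and requires the cubic part of the derivative of the LF to vanish. The framework was extended in [2] to a Sum-Of-Squares (SOS) test for local stability of polynomial PDEs. Other sufficient conditions appear in [3], [4].

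Higher-degree LFs have been used to prove global stability of fluid flows [5]–[7], and generalized conservation constraints have been used for quadratic ODEs [8]. These methods also rely on a conserved quadratic energy. In the PDE literature, steady states and blow-up for convective reaction-diffusion equations with constant coefficients were studied in [9], and bounded solutions of 2nd-order parabolic equations on an interval are known to converge to equilibria [10], [11]. However, convergence of bounded solutions does not bound the overshoot $\|u(t)\|_{L_2}/\|u(0)\|_{L_2}$ for large states.

Here, we determine exactly when this overshoot is bounded, for 2nd-order parabolic PDEs with smooth coefficients, separated BCs, and a convection coefficient with only simple, interior zeros. On this class, the resulting test (Thms. 11 and 12) has the same conclusion as [1, Thm. 13], but is necessary as well as sufficient. The proofs use several classical techniques: test functions in the manner of Kaplan [12], universal bounds [13], a one-sided gradient estimate of Oleinik type [14], and barrier certificates [15].

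## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product on $L_2[0,1]$, and $H_k$ for the Sobolev spaces. As in [1], $\Pi_3$ is the set of operators
$$(\mathcal Pu)(s)=P_0(s)u(s)+\int_0^1P_1(s,\sigma)u(\sigma)d\sigma,\qquad P_0\in L_\infty,\quad P_1\in L_2 .$$
The letters $c,C$ denote positive constants that may change from line to line and do not depend on the solution. We write $f\asymp g$ if $cg\le f\le Cg$.

For $N\ge2$ and $\alpha_i,\beta,\gamma\in C^\infty[0,1]$, let
$$\mathcal Lu:=\sum_{i=0}^N\alpha_i\partial_s^iu,\qquad \mathcal N(u):=\beta uu_s+\gamma u^2,\qquad \mathcal D\zeta:=\gamma\zeta-\tfrac12(\beta\zeta)'.$$
Integration by parts gives
$$\langle\zeta,\mathcal N(u)\rangle=\langle\mathcal D\zeta,u^2\rangle+\big[\tfrac12\beta\zeta u^2\big]_0^1 . \tag{2}$$
At a simple zero $z$ of $\beta$, we set $g(z):=\gamma(z)/\beta'(z)$. A positive state is transported with velocity $-\beta u$, so we call $z$ a *sink* if $\beta'(z)>0$ and a *source* if $\beta'(z)<0$. The *sign change* $u\mapsto-u$ negates all quadratic coefficients. It exchanges sinks and sources, and preserves $g$.

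### B. Objectives and Approach

Our main object is the 2nd-order PDE of [1, Eqn. (2)],
$$\textbf{PDE:}\qquad u_t=\alpha_2u_{ss}+\alpha_1u_s+\alpha_0u+\beta uu_s+\gamma u^2+\kappa u_s^2,\qquad s\in[0,1]. \tag{3}$$

**Assumption 1.** The coefficients are smooth and $\alpha_2>0$ on $[0,1]$. At each endpoint, the BC is either Dirichlet, $u=0$, or Robin, $u_s=hu$ with $h\in\mathbb R$. The set $Z$ of zeros of $\beta$ lies in $(0,1)$, and $\beta'\ne0$ on $Z$.

The condition on $\beta$ is open and dense in $C^1$, and allows $Z=\emptyset$. Let $X$ be the set of functions in $H_2$ (or $H_N$, for order $N$) that satisfy the BCs.

We use the following standard facts about (3), see [13], [16], [17]. Each $u(0)\in X$ gives a unique maximal solution, which is continuous in $X$ and smooth for $t>0$. This solution continues as long as it stays bounded in $L_\infty$, and the comparison principle holds. In particular, its lifespan is at least $c/(1+\|u(0)\|_\infty)$. This follows by comparison with $\pm m(t)f(s)$, where $f>0$ satisfies any Robin BCs and $\dot m=C(m+m^2)$.

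**Definition 2 (Stability).** The PDE (3) is *Globally Exponentially Stable* (GES) if there exist $M,\delta>0$ such that every solution satisfies $\|u(t)\|\le Me^{-\delta t}\|u(0)\|$ on its interval of existence.

We will see that GES implies global existence. Our goal is to show that, under Assumption 1, GES is equivalent to the following three conditions.

- **(C1)** $\kappa\equiv0$, and both BCs are Dirichlet.
- **(C2)** $\frac14<g(z)<\frac12$ for every $z\in Z$.
- **(C3)** All Dirichlet eigenvalues of $\mathcal L$ are negative, and $u=0$ is the only equilibrium.

To motivate (C2), take $\beta=s$ and $\gamma=g$. Away from $s=0$, we have $\mathcal N(|s|^{-g})=0$ and $\mathcal D|s|^{2g-1}=0$. Condition (C2) says that both of these powers are locally square-integrable. Section III shows that the test of [1] instead needs their ratio $|s|^{3g-1}$ to be bounded above and below.

In Section IV, we prove that (C1) and (C2) are necessary. In Section V, we prove that they bound the overshoot on $0\le t\le1$. Section VI then gives the stability theorem and the SDP test.

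In the proofs, we may assume that
$$\alpha_2=1,\qquad\alpha_1=0. \tag{4}$$
To achieve this, use a multiple of $\int_0^s\alpha_2^{-1/2}$ as the spatial variable, rescale time, and multiply $u$ by a smooth positive function. This replaces the norm by an equivalent one, preserves the types of the BCs, and multiplies $\kappa$ by a positive function. If $\kappa\equiv0$, it also multiplies $\beta$ by a positive function, and preserves $g$ and (C3).

## III. Quadratic Functionals Conserved by the Nonlinearity

We first identify what the test of [1] can certify for $u_t=\mathcal Lu+\mathcal N(u)$, with any order $N$ and any linear BCs. In terms of the PDE state, the hypothesis of [1, Thm. 13] is that there exist $\epsilon,\delta>0$ and $\mathcal P=\mathcal P^*\in\Pi_3$ with
$$\mathcal P\succeq\epsilon I,\qquad 2\langle\mathcal Pu,\mathcal Lu\rangle\le-\delta\|u\|^2,\qquad\langle\mathcal Pu,\mathcal N(u)\rangle=0,\qquad\forall u\in X. \tag{5}$$

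**Proposition 3.** Let $\mathcal P=\mathcal P^*\in\Pi_3$ satisfy the first and third conditions in (5). Let $I\subset(0,1)$ be an open interval on which $\beta\ne0$. On $I$, let $\Gamma'=\gamma/\beta$ and $\phi:=e^{2\Gamma}/|\beta|$. Then there exist $c_0>0$ and $c_1\in\mathbb R$ such that
$$P_0=c_0e^{3\Gamma}/|\beta|\ \text{ a.e. on }I,\qquad P_1(s,\sigma)=c_1\phi(s)\phi(\sigma)\ \text{ a.e. on }I^2 .$$
Moreover, $g(z)=\frac13$ at every simple zero of $\beta$.

*Proof:* The integral part of $\mathcal P$ is compact and self-adjoint. Hence $P_1$ is symmetric and $P_0\ge\epsilon$ a.e.

Take $v,w\in C_c^\infty(I)$ with disjoint supports. The coefficient of $\lambda$ in $\langle\mathcal P(\lambda v+w),\mathcal N(\lambda v+w)\rangle=0$ gives
$$\iint P_1(s,\sigma)v(\sigma)\big[\tfrac12\beta(w^2)'+\gamma w^2\big](s)\,d\sigma\,ds=0.$$
Squares span the test functions on any open set. Therefore $\partial_s(\beta P_1)=2\gamma P_1$ off the diagonal, in the sense of distributions. Since $(\beta\phi)'=2\gamma\phi$ and $P_1$ is symmetric, the ratio $P_1(s,\sigma)/(\phi(s)\phi(\sigma))$ has zero gradient on each side of the diagonal. By symmetry, its two constant values agree.

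By (2) and $\mathcal D\phi=0$, this kernel contributes nothing to $\langle\mathcal Pw,\mathcal N(w)\rangle$. Hence $\langle P_0,\frac13\beta(w^3)'+\gamma w^3\rangle=0$. Cubes also span the test functions, so $(\beta P_0)'=3\gamma P_0$, which gives the formula for $P_0$.

Next to a simple zero, this formula yields $P_0\asymp|s-z|^{3g(z)-1}$. Since $\epsilon\le P_0\le\|P_0\|_\infty$, we must have $g(z)=\frac13$. ∎

The same restriction applies to LFs of the form $\langle u,\mathcal Pu\rangle^k$ plus polynomial terms of lower degree, which is the form used for fluids in [5], [6]. Indeed, the leading part of the derivative of such an LF is $2k\langle u,\mathcal Pu\rangle^{k-1}\langle\mathcal Pu,\mathcal N(u)\rangle$. This has odd degree, so it must vanish if the derivative is nonpositive.

## IV. Necessary Conditions for Stability

The previous section showed that a conserved energy forces $g=\frac13$. We now derive the weaker restrictions that are forced by stability itself. In this section, constants may depend on $M$.

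### A. Zeros of the Convection Coefficient

The first result holds for any order and any BCs.

**Proposition 4.** Suppose that, for every $u(0)\in C_c^\infty(0,1)$, the PDE $u_t=\mathcal Lu+\mathcal N(u)$ has a solution $u\in C^1([0,\infty);L_2)$ with $u(t)\in H_N$ and $\|u(t)\|\le M\|u(0)\|$. Then $\frac14<g(z)<\frac12$ at every simple zero $z\in(0,1)$ of $\beta$.

*Proof:* Let $u(0)=\lambda f$ with $\|f\|=1$, and set $w(\tau):=u(\tau/\lambda)/\lambda$. Then $\|w\|\le M$. By (2), for each fixed $\zeta\in C_c^\infty(0,1)$,
$$\frac{d}{d\tau}\langle\zeta,w\rangle=\langle\mathcal D\zeta,w^2\rangle+O(1/\lambda)\quad\text{as }\lambda\to\infty,\text{ uniformly in }\tau. \tag{6}$$

Translate $z$ to $0$, and suppose that the claim fails. If $g\ge\frac12$, use the sign change to make $z$ a sink, and put $\tilde g=\frac12$. If $g\le\frac14$, make $z$ a source, and put $\tilde g=\frac14$. In both cases, $\tilde\gamma:=\gamma-(g-\tilde g)\beta'(0)\le\gamma$.

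Fix a small $r>0$, and let $\phi>0$ solve $(\beta\phi)'=2\tilde\gamma\phi$. Then $\phi'/\phi-(2\tilde g-1)/s$ is smooth. In the first case we can take $\phi$ smooth on $[-2r,2r]$, and in the second we have $\phi\asymp s^{-1/2}$ on $(0,2r]$. For any smooth $\psi\ge0$,
$$\mathcal D(\psi\phi)\ge-\tfrac12\beta\phi\psi'. \tag{7}$$
Let $\chi\in C_c^\infty(-2r,2r)$ be even, nonincreasing in $|s|$, and equal to $1$ on $[-r,r]$.

*Case $g\ge\frac12$.* For small $\epsilon>0$, take $\zeta=(s^2+\epsilon^2)^{-1/8}\chi\phi$, and let $G:=\langle\zeta,w\rangle$. Since $\zeta\le C|s|^{-1/4}$, we have $|G|\le C$. By (7), $\mathcal D\zeta\ge0$ everywhere, and $\mathcal D\zeta\ge c\zeta$ for $|s|\ge\epsilon$. Splitting $G$ at $|s|=\epsilon$ and using the Cauchy–Schwarz inequality gives
$$G^2\le C\langle\mathcal D\zeta,w^2\rangle+C\epsilon^{1/2}.$$
Fix $f\ge0$ supported in $(-r,r)$, so that $G(0)\ge G_0>0$ independently of $\epsilon$. Take $\epsilon$ small and then $\lambda$ large. By (6), $\dot G\ge cG_0^2$ whenever $G\ge G_0$. Hence $G$ is unbounded, a contradiction.

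*Case $g\le\frac14$.* Take any $f\ge0$ in $C_c^\infty(0,r)$ with $\|f\|=1$, and choose $\epsilon$ so that $f$ is supported in $(2\epsilon,r)$. Let $\chi_1$ be smooth and nondecreasing, with $\chi_1=0$ for $s\le\epsilon$ and $\chi_1=1$ for $s\ge2\epsilon$. Set
$$\zeta_1:=\chi_1\chi\phi,\qquad\zeta_2:=s^{1/4}\chi_1(2s)\chi\phi .$$
By (7), with constants independent of $f$ and $\epsilon$,
$$\mathcal D\zeta_1\ge-C,\qquad\mathcal D\zeta_2\ge cs^{-1/4}\mathbf 1_{[\epsilon,r]}-C,\qquad\|\zeta_2\|\le C.$$
For large $\lambda$, applying (6) to $\zeta_1$ and $\zeta_2$ gives
$$\int_\epsilon^r\phi|w(\tau)|\,ds\ge\langle\phi,f\rangle-C\quad(0\le\tau\le1),\qquad\int_0^1\!\!\int_\epsilon^rs^{-1/4}w^2\,ds\,d\tau\le C.$$
Since $s^{1/4}\phi^2\asymp s^{-3/4}$ is integrable, we also have $(\int_\epsilon^r\phi|w|)^2\le C\int_\epsilon^rs^{-1/4}w^2$. Thus $\langle\phi,f\rangle\le C$ for all such $f$. This implies $\phi\in L_2(0,r)$, contradicting $\phi\asymp s^{-1/2}$. ∎

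### B. The Gradient Term and the Boundary Conditions

**Proposition 5.** Let Assumption 1 hold, and suppose that all solutions of (3) satisfy $\|u(t)\|\le M\|u(0)\|$ while they exist. Then all solutions are global, and (C1) and (C2) hold.

*Proof:* Assume (4).

*Step 1: $\kappa\equiv0$.* Otherwise, after a sign change and a translation, $\kappa\ge2\kappa_0>0$ on an interior interval $I$ centered at $0$. Wherever $0\le\psi\le H$ on $I$, with $H\ge1$, the right-hand side of (3) at $\psi$ is at least $\psi_{ss}+\kappa_0\psi_s^2-C_0H^2$. Hence the Hopf–Cole profile
$$\psi:=H-C_0H^2t-\frac{s^2}{4\kappa_0(t+\epsilon)}-\frac{\log(1+t/\epsilon)}{2\kappa_0}$$
is a subsolution wherever it is positive in $I$.

Given $L\ge1$, fix $H\ge1+2\kappa_0^{-1}\log(1+L)$. Take $u(0)$ smooth, with $\max\{\psi(0),0\}\le u(0)\le H$ and with support of length at most $C\sqrt{H\epsilon}$. For small $\epsilon$, the solution exists up to $t=L\epsilon$, and the set $\{\psi>0\}$ stays inside $I$ until then. By comparison, $u\ge\max\{\psi,0\}$. Therefore
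$$\|u(L\epsilon)\|\ge cH(HL\epsilon)^{1/4},\qquad\|u(0)\|\le CH(H\epsilon)^{1/4}.$$
This is impossible for large $L$.

*Step 2: the BCs are Dirichlet.* Otherwise, after a reflection and a sign change, $u_s(t,0)=hu(t,0)$ and $\beta(0)<0$. For small $\epsilon$, let $f:=e^{hs}(1-s^2/\epsilon^2)^2$ on $[0,\epsilon]$, and $f:=0$ elsewhere. Then $f\in X$.

On $[0,\epsilon]$ we have $f'\le hf$, so $\mathcal N(f)\ge-C_1f$ with $C_1$ independent of $\epsilon$. Also $\mathcal Lf\ge-C_\epsilon f$, because $f''(\epsilon^-)>0$. For $H\ge1+C_\epsilon$, the function $He^{-(C_1+1)Ht}f$ is therefore a subsolution on $[0,\epsilon]$. The solution with $u(0)=Hf$ thus exists and satisfies $u(t,0)\ge cH$ for $t\le c/H$, with $c$ independent of $\epsilon$.

Fix a smooth $\zeta$ that vanishes near $1$, with $\zeta(0)=1$ and $\zeta'(0)=h$. By (2),
$$\frac{d}{dt}\langle\zeta,u\rangle=\langle\mathcal L\zeta,u\rangle+\langle\mathcal D\zeta,u^2\rangle+\tfrac12|\beta(0)|u(t,0)^2 .$$
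Integrate over $[0,c/H]$ and use $\|u\|\le CH\epsilon^{1/2}$. We obtain $cH\le CH\epsilon^{1/2}$, which fails for small $\epsilon$.

*Step 3: global existence.* Under (C1), we have $\|u\|_\infty^2\le\|u\|\|u_s\|$ and $\|u_s\|^2\le\|u\|\|u_{ss}\|$. Hence
$$\frac{d}{dt}\|u_s\|^2\le-\|u_{ss}\|^2+C(1+\|u\|_\infty^2)\|u_s\|^2\le C(1+\|u\|^{10}).$$
Solutions are therefore global, and Prop. 4 gives (C2). ∎

## V. A Bound on the Overshoot

We now prove a converse to the previous section: conditions (C1) and (C2) bound the overshoot on $0\le t\le1$, even when no energy is conserved. Throughout this section, Assumption 1, (4), (C1) and (C2) hold, and $u\ge0$ is a solution of (3).

By (C2), we can fix $\theta\in(0,\frac12)$ such that
$$\max\{g(z),\,1-2g(z)\}<\theta\qquad\forall z\in Z. \tag{8}$$
Let $d(s)$ be the distance from $s$ to $Z\cup\{0,1\}$, so that $|\beta|\ge cd$. Fix a small $r_0>0$ such that $d(s)=|s-z|$ on each interval $I_z:=[z-r_0,z+r_0]$. All further smallness conditions on $r_0$ depend only on $\theta$ and the coefficients.

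### A. Pointwise Bounds

**Lemma 6.** For $0<t\le1$, we have $u(t,s)\le Ct^{-1}\prod_{z\text{ sink}}(s-z)^{-2}$.

*Proof:* Let $f:=e^{-\mu\int_0^s\beta}\prod_{z\text{ sink}}(s-z)^{-2}$. The function
$$-\frac{\mathcal N(f)}{f^2}=\mu\beta^2+\sum_{z\text{ sink}}\frac{2\beta}{s-z}-\gamma$$
extends continuously to $[0,1]$. It equals $(2-g)\beta'>0$ at sinks and $-g\beta'>0$ at sources. For large $\mu$, we thus have $\mathcal N(f)\le-cf^2$. Also $f+|\mathcal Lf|\le Cf^2$.

It follows that $Kf/t$ is a supersolution for $t\le1$ when $K$ is large. It is positive, and tends to infinity at $t=0$ and at the sinks. Hence it dominates $u$. ∎

The next lemma improves the singularity at a sink to a square-integrable one.

**Lemma 7.** Let $z$ be a sink, $0<r\le r_0$, and $0<t_1-t_0\le1$. Suppose that $u(t,z\pm r)\le H$ for $t\in[t_0,t_1]$, and put $\Lambda:=H+(t_1-t_0)^{-1}+r^{-2}$. Then
$$u(t_1,s)\le C\Lambda\min\big\{(r/|s-z|)^\theta,\ \Lambda r^2\big\},\qquad|s-z|\le r,$$
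with $C$ independent of $r,H,t_0,t_1$.

*Proof:* An explicit supersolution is constructed in Appendix A. ∎

**Corollary 8.** The solution $u$ is global. There exist $C_*,R_0$, independent of $u$, such that $\|u(t)\|\le C_*/t$ for $0<t\le1$, and $u(t,s)\le R_0$ for $t\ge1$.

*Proof:* Combine Lemma 6 with Lemma 7, applied with $r=r_0$ on $[t/2,t]$. Since $\theta<\frac12$, this gives $\|u(t)\|\le C_*/t$ and $\|u(t)\|_\infty\le R_0/t^2$ for $t\le1$. The remaining claims follow by translation in time. ∎

We also need a pointwise bound that scales with the norm of the solution.

**Lemma 9.** If $\|u(t)\|\le E$ on $[0,T]$, with $T\le1$, then for $0<t\le T$,
$$u(t,s)\le C\,\Theta(t,s),\qquad\Theta:=\Big(\frac{E^2}{t\,d}\Big)^{1/3}+\frac{E}{d^{1/2}}+\frac1{d^2}.$$

*Proof:* The bound follows from a one-sided estimate on $u_s$, given in Appendix B. ∎

### B. The Overshoot Estimate

**Proposition 10.** There exists $M_0$ such that every nonnegative solution satisfies $\|u(t)\|\le M_0\|u(0)\|$ for $0\le t\le1$.

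*Proof:* Suppose not. Then there is a sequence of solutions, whose index we suppress, with
$$E:=\max_{[0,1]}\|u(t)\|=\|u(T)\|,\qquad\|u(0)\|=o(E).$$

*Step 1: the length scale.* The energy identity and Young's inequality give
$$\frac{d}{dt}\|u\|^2\le-2\|u_s\|^2+C\|u\|^2+C\|u\|^{5/2}\|u_s\|^{1/2}\le C(1+E^{4/3})\|u\|^2 .$$
Hence $E^{4/3}T\to\infty$. By Cor. 8, $ET\le C_*$. Define
$$\ell:=\frac{r_0}2\Big(\frac{ET}{C_*}\Big)^2\le\frac{r_0}2,\qquad\nu:=\frac T{\ell^2}\asymp\frac1{E^4T^3}\to0.$$
We may assume that $\nu\le1$. Let $\varphi(t):=T^{-2/3}t^{-1/3}$, so that $\int_0^T\varphi=\frac32$ and $\int_0^T\varphi^2=3/T$.

For $z\in Z$, write $x=|s-z|/\ell$ and $\omega_z:=x^2/(1+x^2)$. On $(0,T]\times I_z$, Lemma 9 gives $u\le C\varphi\,(x^{-1/3}+x^{-1/2}+\nu x^{-2})$. In particular,
$$\omega_zu\le C\varphi\qquad\text{on }(0,T]\times I_z. \tag{9}$$

*Step 2: the energy near sources is small on average.* We claim that
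$$\int_0^TY\,dt=o(TE^2),\qquad\text{where }Y(t):=\sum_{z\text{ source}}\int_{|s-z|\le\ell}u^2ds. \tag{10}$$
Translate a source to $0$, and let $k:=-\beta'(0)>0$. Take $\zeta:=(s^2+T)^{-\theta/2}\chi(s/\ell)$, where $\chi\in C_c^\infty(-2,2)$ is even, nonincreasing in $|s|$, and equal to $1$ on $[-1,1]$. The derivative of $\chi$ makes a nonpositive contribution to $\mathcal D\zeta$. By (8), for small $r_0$,
$$\mathcal D\zeta\le\Big[\frac k2(1-2g-\theta)+\frac{k\theta}2\frac T{s^2+T}+C|s|\Big]\zeta\le-c\zeta+\frac{CT}{s^2+T}\zeta .$$
Near a source, $u\le C/t$ by Lemma 6. Therefore
$$\int_0^T\!\!\int\frac{T\zeta u^2}{s^2+T}\,ds\,dt\le CT^{-\theta/2}\int_0^\infty\min\{E^2,T^{1/2}t^{-2}\}\,dt\le CET^{1/4-\theta/2}.$$
Since $\theta<\frac12$, we have $\|\zeta\|\le C\ell^{1/2-\theta}$. Since $T\le\ell^2$, we also have $|\mathcal L\zeta|\le C(s^2+T)^{-1-\theta/2}$, and so $\|\mathcal L\zeta\|\le CT^{-3/4-\theta/2}$.

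Now integrate $\frac d{dt}\langle\zeta,u\rangle=\langle\mathcal L\zeta,u\rangle+\langle\mathcal D\zeta,u^2\rangle$ over $[0,T]$. Using $\langle\zeta,u(T)\rangle\ge0$, and $\zeta\ge c\ell^{-\theta}$ on $[-\ell,\ell]$, we obtain
$$\int_0^T\!\!\int_{|s|\le\ell}u^2\,ds\,dt\le C\ell^{1/2}\big(\|u(0)\|+\nu^{1/4-\theta/2}E\big).$$
As $\ell^{1/2}\asymp ET$, this proves (10).

*Step 3: the energy away from $Z$ is small.* Let $\omega:=e^{\mu\int_0^s\beta}\prod_{z\in Z}\omega_z$ and $J:=\langle\omega,u^2\rangle$. Then
$$\dot J=-2\langle\omega,u_s^2\rangle+\langle\omega''+2\alpha_0\omega,u^2\rangle+\tfrac23\langle q\omega,u^3\rangle,$$
where
$$q:=3\gamma-\beta'-\mu\beta^2-\sum_{z\in Z}\frac{2\beta}{s-z}(1-\omega_z).$$
Uniformly in $\ell$ and $\mu\ge0$, we have $q\le C-\mu\beta^2$. If $z$ is a sink and $|s-z|\le\ell$, then $1-\omega_z\ge\frac12$. For small $r_0$, independently of $\mu$, this gives
$$q\le(3g(z)-2)\beta'(z)+C|s-z|\le0 .$$
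Now fix $\mu$ so large that $q\le0$ outside $\bigcup_zI_z$.

Two regions remain. Where $\ell\le|s-z|\le r_0$, (9) gives $u\le C\varphi$. Within distance $\ell$ of a source, it gives $\omega u\le C\varphi$. Since $|\omega''|\le C\ell^{-2}$, we conclude that
$$\dot J\le C\ell^{-2}E^2+C\varphi J+C\varphi Y .$$
By the Grönwall and Cauchy–Schwarz inequalities, $Y\le E^2$, and (10),
$$J(T)\le C\Big[\|u(0)\|^2+\nu E^2+E\Big(\frac1T\int_0^TY\,dt\Big)^{1/2}\Big]=o(E^2). \tag{11}$$

*Step 4: no energy concentrates at $Z$.* Fix $\eta\in(0,1)$. Outside the intervals $|s-z|\le\eta\ell$, the weight $\omega$ is bounded below by a positive constant depending on $\eta$. By (11), the integral of $u(T)^2$ over this set is $o(E^2)$.

At a source, Lemma 6 gives
$$\int_{|s-z|\le\eta\ell}u(T)^2ds\le C\eta\ell T^{-2}\le C\eta E^2.$$
At a sink, apply Lemma 7 with $r=\ell$ on $[T/2,T]$. By (9) and $\nu\le1$, we can take $\Lambda\le C/T$. Hence
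$$\int_{|s-z|\le\eta\ell}u(T)^2ds\le C\eta^{1-2\theta}\ell T^{-2}\le C\eta^{1-2\theta}E^2 .$$
Altogether, $E^2\le C\eta^{1-2\theta}E^2+o(E^2)$, with $C$ independent of $\eta$. For small $\eta$, this is a contradiction. ∎

## VI. An Exact Stability Test for Quadratic PDEs

Combining the previous two sections, we obtain the main result.

**Theorem 11.** Under Assumption 1, the PDE (3) is GES if and only if (C1), (C2) and (C3) hold. In that case, all solutions are global, and there exist $M,\delta>0$ such that
$$\|u(t)\|\le Me^{-\delta t}\min\{\|u(0)\|,\ 1/t\},\qquad\forall t>0. \tag{12}$$

*Proof:* Assume (4).

*Necessity.* If (3) is GES, then Prop. 5 gives (C1), (C2) and global existence. Clearly there is no nonzero equilibrium. Let $e\ge0$ be the normalized principal eigenfunction of $\mathcal L$, and suppose that its eigenvalue is nonnegative. The solution with $u(0)=\epsilon e$ is nonnegative, so by (2),
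$$\frac d{dt}\langle e,u\rangle\ge-C\|u\|^2\ge-C\epsilon^2\exp(-2\delta t).$$
Letting $t\to\infty$ gives $0\ge\epsilon-C\epsilon^2$, which fails for small $\epsilon$. Hence (C3) holds.

*Reduction to nonnegative solutions.* Suppose that (C1) and (C2) hold, and let $0\ne u(0)\in X$. Approximate the continuous function $|u(0)|/(s(1-s))$ uniformly from above by polynomials. This gives $f\in X$ with $f\ge|u(0)|$ and $\|f\|\le2\|u(0)\|$. The solution $u$ lies between the solutions starting from $f$ and $-f$. Since the sign change preserves each of (C1)–(C3), it suffices to bound nonnegative solutions. In particular, Cor. 8 extends to $|u|$ for all solutions, with larger constants.

*Sufficiency.* Suppose that (C3) holds as well. Then $\langle u,\mathcal Lu\rangle\le-c\|u_s\|^2$, and so
$$\frac d{dt}\|u\|^2\le-(c-C\|u\|)\|u_s\|^2 .$$
Thus there is an invariant ball $\|u\|\le\rho$ on which the norm decays at a fixed exponential rate.

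By Cor. 8 and linear parabolic estimates on $1\le t\le2$, all nonnegative solutions satisfy $\|u(2)\|_{C^1}\le C$. Hence $u(2)\le C_2s(1-s)$ for a fixed $C_2$. The solution starting from $C_2s(1-s)$ is bounded in $C^1$. Every such solution converges to an equilibrium [10], [11], which by (C3) is zero.

By comparison, there is an integer $n$ such that all nonnegative solutions satisfy $\|u(n)\|\le\rho$. By Prop. 10, $\|u(t)\|\le M_0^n\|u(0)\|$ for $t\le n$. This proves GES. Combining GES with $\|u(t)\|\le C_*/t$ for $t\le1$, and decreasing $\delta$, gives (12). ∎

Conditions (C1) and (C2) can be read off from the PDE. We now verify (C3) by SDP, in the original variables, assuming polynomial coefficients.

Under (C1) and (C2), Cor. 8 provides $R_0$ such that every solution eventually satisfies $|u|\le R_0$. This constant comes from the explicit supersolutions in Lemmas 6 and 7, and does not involve Prop. 10. Fix any
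$$R\ge(1+R_0)e^{A},\qquad A:=1+\max_{[0,1]}\frac{|\alpha_0|+|\alpha_1|+R_0(|\beta|+|\gamma|)}{\alpha_2}.$$
In the variables $x=(s,\lambda,w,v)$, define the boxes
$$\Omega:=[0,1]\times[-R,R]^3,\qquad\Omega_0:=\{0\}\times[-R,R]\times\{0\}\times\{1\},$$
$$\Omega_1:=[0,1]\times[-R,R]\times\{0\}\times[-R,0].$$
For a box $\Omega'=\prod_i[a_i,b_i]$, we write $p\in\Sigma_n[\Omega']$ if, after substituting the fixed coordinates,
$$p=\sigma_0+\sum_i\sigma_i\,(x_i-a_i)(b_i-x_i)$$
for SOS polynomials $\sigma_i$ of degree at most $2n$. By Putinar's theorem [18], every polynomial that is strictly positive on $\Omega'$ lies in $\Sigma_n[\Omega']$ for some $n$.

The test is to find a polynomial $B(s,\lambda,w,v)$ of degree at most $2n$ such that
$$\begin{aligned}&B-1\in\Sigma_n[\Omega_0],\qquad-B\in\Sigma_n[\Omega_1],\\&\alpha_2(B_s+vB_w)-\big[\alpha_1v+\alpha_0w+\lambda(\beta wv+\gamma w^2)\big]B_v\in\Sigma_n[\Omega].\end{aligned} \tag{13}$$
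For each $n$, this is an SDP. The polynomial $B$ is a barrier certificate for a shooting problem. General converse theorems for such certificates are due to Prajna and Rantzer [15], and we include a direct argument for the case needed here.

**Theorem 12.** Let Assumption 1 hold, with polynomial coefficients. Then (3) is GES if and only if (C1) and (C2) hold and (13) is feasible for some $n$.

*Proof:* By Thm. 11, we may assume (C1) and (C2). Consider the initial value problem
$$\mathcal Lw+\lambda\mathcal N(w)=0,\qquad w(0)=0,\quad w'(0)=1. \tag{14}$$
Call $(\lambda,w)$ an *arch* if $w$ has a first positive zero $s_*\le1$.

*GES holds if and only if there is no arch.* By Sturm's theorem, an arch with $\lambda=0$ exists exactly when $\mathcal L$ has a nonnegative Dirichlet eigenvalue. A nonzero equilibrium $u$ gives an arch with $\lambda=u'(0)\neq0$ and $w=u/\lambda$. Thus absence of arches implies (C3), and hence GES.

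Conversely, given an arch with $\lambda>0$, a nonnegative solution that starts above $\lambda w$ on $[0,s_*]$ stays above it. The case $\lambda<0$ is symmetric. So every arch rules out GES. The same comparison shows that $|\lambda w|\le R_0$ on $[0,s_*]$.

*Arches lie in $\Omega$.* View (14) as a linear equation whose coefficients involve $\lambda w$. The Grönwall inequality gives $e^{-A}\le|w|+|w'|\le e^A$ on $[0,s_*]$. At the maximum of $w$, we then have $w\ge e^{-A}$, so $|\lambda|\le R_0e^A$. The curve $(s,\lambda,w,w')$ therefore runs from $\Omega_0$ to $\Omega_1$ inside $\Omega$.

*Feasibility excludes arches.* If (13) holds, then $B$ is nondecreasing along this curve. It starts at a value of at least $1$ and ends at a value of at most $0$, which is impossible.

*Absence of arches gives feasibility.* Let $F$ be the vector field of (14) in the variables $x$, with first component $1$. Let $\chi\ge0$ be a smooth cutoff that equals $1$ on $\Omega$ and is compactly supported in $\{\alpha_2>0\}$. Let $\Phi_\tau$ be the flow of $\chi F$.

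Forward orbits from $\Omega_0$ are reparametrized solutions of (14). Hence the compact set $S:=\Phi_{[0,2]}(\Omega_0)$ does not meet $\Omega_1$. Choose a smooth $\psi\ge0$ that vanishes on $S$ and is positive on $\Omega_1$, and set
$$\tilde B(x):=\eta(1+s)-\int_0^{2-s}\psi(\Phi_\tau x)\,d\tau .$$
Then $\nabla\tilde B\cdot F=\eta+\psi>0$ on $\Omega$, and $\tilde B=\eta$ on $\Omega_0$. For small $\eta>0$, we also have $\tilde B<0$ on $\Omega_1$. Let $B$ be a polynomial close to $2\tilde B/\eta$ in $C^1(\Omega)$. All three polynomials in (13) are then strictly positive on their boxes, and Putinar's theorem gives feasibility. ∎

In particular, under the hypotheses of Thm. 12, every PDE certified by [1, Thm. 13] is also certified by this test.

## VII. Examples

All ranges in this section are obtained analytically.

### A. Burgers' Equation with Sign-Changing Convection

For the PDE (1), we have $Z=\{\frac12\}$ and $g=r$, so GES requires $\frac14<r<\frac12$. For such $r$, let $m:=1/r-1>1$. A nonzero equilibrium has only simple zeros, so we may multiply its equation by $|u|^{m-2}u$ and integrate by parts. This gives
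$$(m-1)\int_0^1|u|^{m-2}u_s^2\,ds=\Big(r-\frac1{m+1}\Big)\int_0^1|u|^mu\,ds=0,$$
which is impossible. Since $\mathcal L=\partial_s^2$, condition (C3) holds.

By Thm. 11, (1) is GES if and only if $\frac14<r<\frac12$. By Prop. 3, the test (5) is feasible only for $r=\frac13$.

### B. Burgers' Equation with Linear Drift

The new test is also stronger when $\beta$ has no zeros. Consider
$$u_t=u_{ss}+r(su)_s-uu_s,\qquad u(t,0)=u(t,1)=0 .$$
Here (14) integrates to $w'+rsw-\frac\lambda2w^2=1$. Thus $w'=1$ at every zero of $w$, so there is no arch. The PDE is therefore GES for every $r\in\mathbb R$.

On the other hand, by Prop. 3, any $\mathcal P$ satisfying (5) has the form $\mathcal Pu=c_0u+c_1\langle1,u\rangle$. Then
$$\langle\mathcal Pu,\mathcal Lu\rangle=c_0\big(\tfrac r2\|u\|^2-\|u_s\|^2\big)+c_1\langle1,u\rangle\big(u_s(1)-u_s(0)\big).$$
Perturbations that are small in $H_1$ can change $u_s(1)$ arbitrarily, so $c_1=0$. Hence (5) is feasible if and only if $r<2\pi^2$.

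### C. Korteweg–de Vries Equation

Finally, consider the 3rd-order example from [1],
$$u_t=-u_{sss}+6uu_s+ru^2,\qquad u(t,0)=u(t,1)=u_s(t,1)=0 .$$
Thm. 11 does not apply here, but Prop. 3 does. It gives $P_0=c_0e^{rs/2}$ and $P_1=c_1e^{r(s+\sigma)/3}$, which proves the form observed numerically in [1].

The term $\langle e^{rs/3},u_{sss}\rangle$ contains $u_{ss}(0)$, which can be changed arbitrarily by perturbations near $s=0$ that are small in $C^1$. For the multiplier part, set $w:=e^{rs/4}u$. Integration by parts gives
$$\begin{aligned}-2\langle e^{rs/2}u,u_{sss}\rangle&=\int_0^1e^{rs/2}\Big[\frac{r^3}8u^2-\frac{3r}2u_s^2\Big]ds-u_s(0)^2\\&=\frac{r^3}{32}\|w\|^2-\frac{3r}2\|w_s\|^2-w_s(0)^2 .\end{aligned}$$
This expression is continuous in $C^1$, so (5) forces $c_1=0$. The remaining multiplier satisfies the third condition in (5), because $u(0)=u(1)=0$.

The Poincaré inequality $\|w_s\|\ge\pi\|w\|$ is sharp on $C_c^\infty(0,1)$. Hence (5) is feasible if and only if
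$$0<r<4\sqrt3\,\pi\approx21.77 .$$
By [1, Thm. 13], classical solutions decay exponentially throughout this range. The largest value reported in [1] was $r=4.6098$.

## VIII. Conclusion

We have characterized global exponential $L_2$-stability of scalar, quadratic, 2nd-order parabolic PDEs with smooth coefficients and separated BCs, when the convection coefficient has only simple, interior zeros. At each such zero, a conserved quadratic energy requires $\gamma/\beta'=\frac13$, whereas stability requires only $\frac14<\gamma/\beta'<\frac12$. For polynomial coefficients, the characterization gives an SDP hierarchy that certifies every stable PDE in this class at some finite degree.

We have not bounded that degree or computed the constants $M$ and $\delta$. The characterization does not cover multiple or boundary zeros of $\beta$, or non-separated BCs. For orders above two, our general results are Props. 3 and 4, and we do not know whether (C2) bounds the overshoot.

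## Appendix

### A. Proof of Lemma 7

Translate $z$ to $0$, and let $k:=\beta'(0)>0$ and $g:=g(z)$.

*The profile.* Define
$$U:=U_0+\eta U_1,\qquad U_0(\xi):=\frac4{4+\xi^2},\qquad U_1(\xi):=(1+\xi^2)^{-\theta/2}.$$
Since $U_0'=-\frac12\xi U_0^2$, we have
$$\begin{aligned}U''+\xi UU'+gU^2={}&-(\tfrac12-g)U_0^2+\eta\big[U_1''+\xi(U_0U_1)'+2gU_0U_1\big]\\&+\eta^2\big[\xi U_1U_1'+gU_1^2\big].\end{aligned}$$
As $|\xi|\to\infty$, the first bracket divided by $U_0U_1$ tends to $\frac14\theta(\theta+1)-2-\theta+2g<0$. The second bracket divided by $U_1^2$ tends to $g-\theta<0$. Hence the whole expression is at most $-cU^2$ outside a compact interval that does not depend on $\eta$. On that interval, the first term dominates when $\eta$ is small. Fixing such an $\eta>0$, we have on all of $\mathbb R$
$$U''+\xi UU'+gU^2\le-cU^2,\qquad-2U\le\xi U'\le0,\qquad U\asymp(1+|\xi|)^{-\theta}. \tag{15}$$

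*Rescaling.* For $\epsilon>0$, let $\Psi:=k^{-1}\epsilon^{-2}U(s/\epsilon)$. By (15),
$$\Psi_{ss}+ks\Psi\Psi_s+kg\Psi^2\le-c\Psi^2,\qquad|s\Psi_s|\le2\Psi .$$
Replacing $ks$ by $\beta$ and $kg$ by $\gamma$ therefore adds at most $C|s|\Psi^2$. For small $r_0$, independently of $\epsilon$, we obtain
$$\mathcal L\Psi+\mathcal N(\Psi)\le-c\Psi^2+C\Psi,\qquad|s|\le r_0. \tag{16}$$

*Time dependence.* For $K\ge1$ and $t\in(t_0,t_1]$, define $\epsilon(t)$ by
$$\Big(\frac r{\epsilon(t)}\Big)^{2-\theta}=K\Lambda r^2\,\frac{t_1-t_0}{t-t_0}.$$
Since $\Lambda r^2\ge1$, we have $\epsilon\le r$. Thus, for $|s|\le r$,
$$\Psi\asymp\epsilon^{\theta-2}(\epsilon+|s|)^{-\theta}\ge cK\Lambda\frac{t_1-t_0}{t-t_0}\ge cK\max\Big\{H,\frac1{t-t_0}\Big\}.$$
Since $\xi U'\le0$, we also have $\Psi_t\ge-2(\dot\epsilon/\epsilon)\Psi\ge-2\Psi/(t-t_0)$.

By (16), for a large fixed $K$, the function $\Psi$ is a supersolution with $\Psi\ge H$. It tends to infinity uniformly as $t\downarrow t_0$. By comparison,
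$$u(t_1,s)\le\Psi(t_1,s)\le C\Lambda\Big(\frac r{\epsilon(t_1)+|s|}\Big)^\theta .$$
Finally, $(r/\epsilon(t_1))^\theta\le(r/\epsilon(t_1))^{2-\theta}=K\Lambda r^2$, which completes the proof. ∎

### B. Proof of Lemma 9

Let $K:=\sup u/\Theta$ over $0<t\le T$ and $d(s)>0$. This is finite, since $u$ is bounded and $\Theta\ge1$. We must bound $K$ independently of $u$, and may assume that $K\ge1$.

Fix $(t_1,s_1)$, and write $d=d(s_1)$ and $\Theta=\Theta(t_1,s_1)$. On the rectangle $Q:=[t_1/2,t_1]\times[s_1-d/2,s_1+d/2]$, we have
$$u\le H:=4K\Theta,\qquad H\ge d^{-2}\ge1,\qquad|\beta|\ge cd .$$
After a reflection in $s$, we may assume that $\beta<0$ on $Q$. The derivative $w:=u_s$ satisfies
$$w_t-w_{ss}=\beta uw_s-|\beta|w^2+\big[(\beta'+2\gamma)u+\alpha_0\big]w+\gamma'u^2+\alpha_0'u .$$

Let $0\le\chi\le1$ be the square of a smooth cutoff that vanishes on the parabolic boundary of $Q$ and equals $1$ at $t=t_1$, $|s-s_1|\le d/4$. We can choose it so that
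$$|\chi_t|\le C/t_1,\qquad|\chi_s|\le C/d,\qquad|\chi_{ss}|+\chi_s^2/\chi\le C/d^2 .$$
Suppose that $W:=\max_Q\chi w$ is positive. At a maximum point, $\chi w_s=-\chi_sw$ and $(\partial_t-\partial_s^2)(\chi w)\ge0$. Substituting the equation for $w$ and multiplying by $\chi$ gives
$$|\beta|W^2\le W\Big[\chi_t-\chi_{ss}+\frac{2\chi_s^2}\chi-\beta u\chi_s+CH\Big]+CH^2 .$$
Dividing by $|\beta|\ge cd$ and using $d^{-2}\le H$, we find
$$W\le L:=\frac{C_3}d\Big(\frac1{t_1}+H\Big),$$
where we take $C_3\ge4$. Whether or not $W$ is positive, it follows that $u_s(t_1,s)\le L$ for $|s-s_1|\le d/4$.

Let $m:=u(t_1,s_1)$. Since $m\le H$, we have $m/L\le d/4$. Hence $u(t_1,s_1-y)\ge m-Ly$ for $0\le y\le m/L$, and so $E^2\ge m^3/(3L)$. By the definition of $\Theta$,
$$m^3\le C\Big(\frac{E^2}{t_1d}+\frac{E^2}dH\Big)\le C(\Theta^3+\Theta^2H)\le CK\Theta^3 .$$
Taking the supremum over $(t_1,s_1)$ gives $K^3\le CK$, and therefore $K\le C$. ∎
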